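# Dimension-Free Bounds for Restricted Bayes Optimal Classifiers with Gaussian Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Gaussian Parzen windows act as a dimension reduction for every class of decision boundaries. For data in a ball of radius $R$, all the windows of width $\sigma$ can be sampled exactly inside one random subspace. This subspace is independent of the data, and its expected dimension is at most $1+R^2/\sigma^2$. As the number of features grows, this is optimal up to the additive 1. Consequently, the smoothed error of a restricted Bayes optimal classifier is controlled by the VC dimension of its class on such subspaces, with no assumption on margins or weights. For polynomial boundaries of degree $p\le R/(3\sigma)$ in at least $pR^2/\sigma^2$ dimensions, we determine the minimax excess smoothed error up to absolute constants, and the restricted Bayes optimal classifier attains it. The general principle fails for windows supported in a cube. Finally, for ReLU networks with clipped activations and Gaussian noise in every layer, we bound the sample size nearly linearly in the number of units when the depth and $R/\sigma$ are fixed.

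## Introduction

We prove a finite-sample guarantee for restricted Bayes optimal classifiers with Gaussian windows that applies to every hypothesis class. The number of features is replaced by the squared ratio of the radius of the data to the width of the window.

Tong and Koller (2000) proposed estimating the joint density of features and labels, and then choosing from a restricted class the classifier with least error under the estimate. Their thesis was that the restriction controls variance, even when the estimate is a Parzen density in a space of high dimension. Their theoretical evidence was that, on separable data, the best hyperplane approaches the maximal margin as $\sigma\to0$. They also considered polynomials, neural networks and nonzero $\sigma$, but gave no generalization bound.

The same objective has since been studied as vicinal risk (Chapelle *et al.* 2000). It underlies randomized smoothing (Cohen, Rosenfeld, & Kolter 2019), and it is the benchmark in smoothed agnostic learning (Chandrasekaran *et al.* 2024). The general bounds that we know of depend on the number of features $d$. One can use the VC dimension of the class on $\mathbb R^d$, or bound the error of the whole density estimate with constants exponential in $d$ (Goldfeld *et al.* 2020).

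Dimension-free bounds are known for special classes. Hyperplanes are covered by margin theory (Langford & Shawe-Taylor 2002), and robust intersections of halfspaces by random projection (Arriaga & Vempala 1999). For data in the unit ball and concepts that depend on $k$ directions and have Gaussian surface area $\Gamma$, Chandrasekaran *et al.* reach excess error $\epsilon$ with $k^{\mathrm{poly}(\Gamma/(\epsilon\sigma))}$ examples. Their result also bounds running time, whereas ours concern sample size.

The first part of this paper constructs a random subspace, of expected dimension at most $1+R^2/\sigma^2$, that contains an exact sample from every window centered in the ball of radius $R$. It follows that the estimated Bayes error converges at the rate that VC theory gives on this subspace. We prove matching lower bounds for polynomials of degree at most $R/(3\sigma)$. We prove nearly matching ones for threshold networks with one hidden layer, when the width is at most exponential in a small multiple of $R^2/\sigma^2$ and $d$ is large. The second part applies the construction at every layer of a noisy network.

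## General Framework

The training set $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$. Classifiers are Borel maps $h:\mathbb R^d\to\{-1,1\}$, and we make the usual assumption that suprema over a class $\mathcal H$ are measurable. We write $\boldsymbol\xi$ for a standard Gaussian vector, and $\varphi,\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive absolute constants. Throughout, $r=R/\sigma$.

**Definition 1** *Let $\ell_h(\mathbf x,y)=\Pr(h(\mathbf x+\sigma\boldsymbol\xi)\ne y)$. The* estimated Bayes error *and the* smoothed error *of $h$ are*
$$\mathit{error}_\sigma(h:\mathcal D)=\frac1n\sum_{i=1}^n\ell_h(\mathbf x_i,y_i),\qquad \mathit{error}_\sigma(h:P)=\mathbb E_P\,\ell_h(\mathbf x,y).$$
*A* restricted Bayes optimal classifier *$\hat h$ minimizes the first of these over $\mathcal H$.*

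The first quantity is the error under the Parzen estimate of Tong and Koller. The second is the true error of the rule that adds noise to a test instance and then applies $h$. If $\hat h$ is only an approximate minimizer, its optimization error is added to our bounds on its excess error.

A *flat* is an affine subspace of $\mathbb R^d$.

**Definition 2** *$V(k)$ is the largest VC dimension of $\mathcal H$ restricted to a flat of dimension at most $k$, or 1 if that is larger.*

For hyperplanes, polynomials and networks of given width, restriction to a flat gives a class of the same kind with $k$ inputs. So $V(k)$ is bounded independently of $d$.

## Parzen Windows and Random Subspaces

### Sampling every window from one subspace

**Theorem 3** *Let $A$ be a flat of dimension $j$, and let $X$ be the set of points within distance $R$ of $A$. Let*
$$K=1+2J,\qquad J\sim\mathrm{Poisson}(r^2/2),$$
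*so that $\mathbb EK=1+r^2$. There are a random flat $F$ of dimension at most $j+K$ and a random map $Z:X\to F$ such that*
$$Z(\mathbf x)\sim N(\mathbf x,\sigma^2I)\quad\text{for every }\mathbf x\in X.$$

To see why this is plausible, multiply a unit vector by $K$ Gaussian directions, normalize the result, and map it back. The output has a component of about $\sqrt K$ along the original vector and standard Gaussian noise in every other direction. The Poisson choice of $K$ makes the first component exactly Gaussian too.

**Proof.** Rescale so that $\sigma=1$, and first suppose that $A=\{0\}$. Given $K$, let $G$ be a $(d+1)\times K$ matrix of independent standard Gaussians. Let $U$ be independent and uniform on $(0,1)$. For $\|\mathbf x\|\le r$ put
$$\mathbf u=\frac1r\Big(\mathbf x,\sqrt{r^2-\|\mathbf x\|^2}\Big),\qquad \mathbf v=G^T\mathbf u,\qquad \theta(\mathbf x)=s\,\frac{\mathbf v}{\|\mathbf v\|},\tag{1}$$
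where $s=1$ if $U\le1/(1+e^{-2r\|\mathbf v\|})$ and $s=-1$ otherwise. If $\mathbf v=0$, which has probability zero for each $\mathbf x$, put $\theta(\mathbf x)=0$.

Let $B$ consist of the first $d$ rows of $G$. Define $Z(\mathbf x)=B\theta(\mathbf x)$, and let $F$ be the range of $B$.

Fix $\mathbf x$. Since $\mathbf u$ is a unit vector, $G=\mathbf u\mathbf v^T+G_\perp$, where $G_\perp=(I-\mathbf u\mathbf u^T)G$ is independent of $\mathbf v$ given $K$. Hence
$$G\theta(\mathbf x)=s\|\mathbf v\|\,\mathbf u+G_\perp\theta(\mathbf x).$$
Given $(K,\mathbf v,U)$, the vector $\theta(\mathbf x)$ is a fixed unit vector. So the second term has law $N(0,I-\mathbf u\mathbf u^T)$ and is independent of the first.

Given $J=i$, the norm $\|\mathbf v\|$ has the chi distribution with $2i+1$ degrees of freedom. Since $2^i\,i!\,(2i-1)!!=(2i)!$, its unconditional density at $t>0$ is
$$\sum_{i\ge0}\frac{e^{-r^2/2}(r^2/2)^i}{i!}\sqrt{\frac2\pi}\,\frac{t^{2i}e^{-t^2/2}}{(2i-1)!!}
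=\sqrt{\frac2\pi}\,e^{-(r^2+t^2)/2}\cosh(rt)=\varphi(t-r)+\varphi(t+r).$$
The rule for $s$ chooses $+1$ and $-1$ in the ratio $\varphi(t-r):\varphi(t+r)$. Therefore $s\|\mathbf v\|\sim N(r,1)$ and $G\theta(\mathbf x)\sim N(r\mathbf u,I)$. Dropping the last coordinate gives $Z(\mathbf x)\sim N(\mathbf x,I)$.

For general $A$, let $\pi$ be the orthogonal projection onto $A$. Use the map $\pi(\mathbf x)+Z(\mathbf x-\pi(\mathbf x))$, whose values lie in $A+F$. ∎

The series above is the classical Poisson representation of the noncentral chi-square law. Applying a Gaussian matrix to a normalized vector is a device used by Ghazi, Kamath, and Raghavendra (2018) to reduce the dimension of polynomials. In channel simulation (Li & El Gamal 2018), a noisy output is selected from a shared random list. Here it is a linear combination of shared random vectors.

The dimension in Theorem 3 is essentially the smallest possible. For a covariance matrix with eigenvalues $\lambda_i$, let
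$$d_\sigma=\sum_i\frac{\lambda_i}{\lambda_i+\sigma^2}.$$
This is the effective dimension familiar from ridge regression.

**Theorem 4** *Let $\mathbf x$ be a random point of a set $X$, with finite covariance. Let $F$ be a random flat and $Z:X\to F$ a random map, jointly independent of $\mathbf x$, with $Z(\mathbf a)\sim N(\mathbf a,\sigma^2I)$ for every $\mathbf a\in X$. Then $\mathbb E\dim F\ge d_\sigma$.*

For the uniform distribution on the sphere of radius $R$, we have $d_\sigma=r^2/(1+r^2/d)$, which tends to $r^2$ as $d\to\infty$.

**Proof.** Translate so that $\mathbb E\mathbf x=0$. Let $\mathbf e_i$ be orthonormal eigenvectors with $\lambda_i>0$. The variables $w_i=\mathbf e_i\cdot\mathbf x/\sqrt{\lambda_i}$ are centered and orthonormal.

For fixed $(F,Z)$, form the matrix $T=\mathbb E_{\mathbf x}[Z(\mathbf x)\mathbf w^T]$. Subtracting a point of $F$ from $Z$ leaves $T$ unchanged, so $\operatorname{rank}T\le\dim F$. Let $\Pi$ be the projection onto the row space of $T$, and let $\mathbf f_i$ be the $i$th coordinate vector. Bessel's inequality gives $\|T^T\mathbf e_i\|^2\le\mathbb E_{\mathbf x}(\mathbf e_i\cdot Z(\mathbf x))^2$, and the right side has mean $\lambda_i+\sigma^2$. By Cauchy–Schwarz,
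$$\sqrt{\lambda_i}=\mathbb E\big[(\mathbf e_i\cdot Z(\mathbf x))\,w_i\big]=\mathbb E\big[(T^T\mathbf e_i)\cdot\Pi\mathbf f_i\big]\le\sqrt{(\lambda_i+\sigma^2)\,\mathbb E\|\Pi\mathbf f_i\|^2}.$$
Thus $d_\sigma\le\sum_i\mathbb E\|\Pi\mathbf f_i\|^2=\mathbb E\operatorname{rank}T$. ∎

### General classifiers

Our main result is the following.

**Theorem 5** *Let $\mathcal H$ be any class. Suppose that, under $P$, instances lie within distance $R$ of a flat of dimension $j$. With $K$ as in Theorem 3, put $\bar V=\mathbb E\,V(j+K)$.*

*(a) We have*
$$\mathbb E\sup_{h\in\mathcal H}\big|\mathit{error}_\sigma(h:\mathcal D)-\mathit{error}_\sigma(h:P)\big|\le C\sqrt{\bar V/n}.$$
*In particular, $\mathbb E\,\mathit{error}_\sigma(\hat h:P)\le\inf_{h\in\mathcal H}\mathit{error}_\sigma(h:P)+2C\sqrt{\bar V/n}$.*

*(b) With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$\mathit{error}_\sigma(h:P)\le2\,\mathit{error}_\sigma(h:\mathcal D)+\frac{4\bar V\ln(2n+1)+8\ln(4/\delta)}{n}.$$

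Data in a ball correspond to $j=0$. The learner need not know the flat or the radius.

The estimated Bayes error depends only on the law of each window separately. We may therefore couple the windows in any way we like, and Theorem 3 puts all of them in a small flat.

**Proof.** Let $\omega=(K,G,U)$ be independent of the data, and put $h_\omega=h\circ Z$. By Theorem 3,
$$\ell_h(\mathbf x,y)=\Pr\nolimits_\omega(h_\omega(\mathbf x)\ne y).\tag{2}$$
For fixed $\omega$, the class $\{h_\omega:h\in\mathcal H\}$ has VC dimension at most $V_\omega=V(j+K)$. The rest of the proof uses only these two facts.

(a) Let $\varepsilon_i$ be independent random signs. For any $n$ labeled points, the chaining bound for VC classes (Dudley 1978) gives
$$\mathbb E_\varepsilon\sup_h\Big|\sum_i\varepsilon_i\mathbf 1[h_\omega(\mathbf x_i)\ne y_i]\Big|\le C\sqrt{nV_\omega}.$$
By (2) and Jensen's inequality,
$$\mathbb E_\varepsilon\sup_h\Big|\sum_i\varepsilon_i\ell_h(\mathbf x_i,y_i)\Big|\le C\sqrt{n\bar V}.\tag{3}$$
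Symmetrization gives (a).

(b) We use Vapnik's relative deviation inequality (Anthony & Shawe-Taylor 1993) with Sauer's lemma. For a family of events $E$ with VC dimension $V$ and empirical frequencies $P_n(E)$,
$$\Pr\big(\exists E:\ P(E)-P_n(E)>t\sqrt{P(E)}\big)\le4(2n+1)^Ve^{-nt^2/4}.$$
Outside this event, $P(E)-2P_n(E)\le t^2$ for every $E$, because $t\sqrt{P(E)}\le(P(E)+t^2)/2$.

Let $\Psi_\omega$ be the supremum of $P(E)-2P_n(E)$ over the error events of the classifiers $h_\omega$. Put $Y_\omega=n\Psi_\omega/4-V_\omega\ln(2n+1)$. Then $\Pr_{\mathcal D}(Y_\omega>t)\le4e^{-t}$, so
$$\mathbb E_{\mathcal D}\,e^{Y_\omega/2}\le\int_0^\infty\min(1,4/a^2)\,da=4.$$
Jensen's inequality gives $\mathbb E_{\mathcal D}\exp(\mathbb E_\omega Y_\omega/2)\le4$. Hence $\mathbb E_\omega Y_\omega\le2\ln(4/\delta)$ with probability at least $1-\delta$. By (2), every $h$ satisfies $\mathit{error}_\sigma(h:P)-2\,\mathit{error}_\sigma(h:\mathcal D)\le\mathbb E_\omega\Psi_\omega$, which proves (b). ∎

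The theorem also gives guarantees for a deterministic classifier. Let $h^\sigma(\mathbf x)$ be the more probable value of $h(\mathbf x+\sigma\boldsymbol\xi)$. If $\ell_h(\mathbf x,y)<\Phi(-t)$ with $t\ge0$, then $h^\sigma=y$ on the ball of radius $t\sigma$ about $\mathbf x$ (Cohen, Rosenfeld, & Kolter 2019). By Markov's inequality, the error of $h^\sigma$ under adversarial perturbations of length $t\sigma$ is at most $\mathit{error}_\sigma(h:P)/\Phi(-t)$. Its ordinary error is at most $2\,\mathit{error}_\sigma(h:P)$.

### Data that are not bounded

When $V$ grows linearly, finite second moments suffice.

**Corollary 6** *Suppose that $V(k)\le ak+b$ for all $k$, where $a\ge1$ and $b\ge0$. For every $P$ whose instances have finite covariance,*
$$\mathbb E\sup_{h\in\mathcal H}\big|\mathit{error}_\sigma(h:\mathcal D)-\mathit{error}_\sigma(h:P)\big|\le C\sqrt{\frac{(a(1+d_\sigma)+b)\ln(2n)}{n}}.$$

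**Proof.** Let $A$ pass through the mean, along the $j$ eigenvectors with $\lambda_i>\sigma^2$. Put $\rho(\mathbf x)=\operatorname{dist}(\mathbf x,A)^2/\sigma^2$. Then
$$j+\mathbb E\rho=\sum_i\min(1,\lambda_i/\sigma^2)\le2d_\sigma.$$
Symmetrize, and divide the sample into the shell $\rho\le1$, indexed by $t=0$, and the shells $2^{t-1}<\rho\le2^t$ for $1\le t\le\lceil\log_2n\rceil$. On shell $t$, inequality (3) holds with $\bar V\le a(j+1+2^t)+b$, and each point has $2^t\le1+2\rho$. By Cauchy–Schwarz, the shells together contribute at most
$$C\Big(\ln(2n)\sum_i\big[a(j+2+2\rho(\mathbf x_i))+b\big]\Big)^{1/2}.$$
The remaining points have $\rho>n$, so their expected number is at most $2d_\sigma$. Take expectations and divide by $n$. The term $2d_\sigma/n$ is absorbed if $d_\sigma\le n$, and otherwise the claim is trivial. ∎

A threshold network with $W$ weights and thresholds and $M\ge2$ units has VC dimension at most $2W\log_2(eM)$ (Baum & Haussler 1989). So the corollary covers threshold networks of any depth, with $1+d_\sigma$ in place of the number of inputs. Bishop (1995) related training with noise to ridge regularization through an expansion for small $\sigma$. Corollary 6 gives a counterpart for capacity that holds at every $\sigma$.

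### Polynomials and networks

We now show that Theorem 5 is sharp. Define the minimax excess smoothed error by
$$\Delta_n(\mathcal H)=\inf_g\sup_P\Big(\mathbb E\,\mathit{error}_\sigma(g:P)-\inf_{h\in\mathcal H}\mathit{error}_\sigma(h:P)\Big).$$
Here $P$ ranges over distributions with $\|\mathbf x\|\le R$. The classifier $g$ is produced from $\mathcal D$ by any randomized learner, and need not belong to $\mathcal H$.

**Theorem 7** *Let $\mathcal H$ consist of the signs of polynomials of degree at most $p$, where $1\le p\le r/3$. If $d\ge pr^2$, then, up to absolute constants,*
$$\Delta_n(\mathcal H)\asymp\min\Big(1,\ \frac{r^p}{\sqrt{p!\,n}}\Big).$$
*For every $d$, up to constants depending only on $p$,*
$$\Delta_n(\mathcal H)\asymp\min\Big(1,\ \sqrt{\min(d,r^2)^p/n}\Big).$$
*The restricted Bayes optimal classifier attains both rates.*

**Theorem 8** *Let $\mathcal H$ consist of the threshold networks with one hidden layer of $w$ units. If $r^2\ge32\ln(6w)$ and $d\ge w+r^2/4$, then*
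$$c\min\Big(1,\sqrt{wr^2/n}\Big)\le\Delta_n(\mathcal H)\le C\sqrt{wr^2\ln(2w)/n}.$$
*The restricted Bayes optimal classifier attains the upper bound.*

Both lower bounds use a standard form of Assouad's argument.

**Lemma 9** *Let $\mathbf x_1,\dots,\mathbf x_m$ be distinct points of the ball. Suppose that there are classifiers $h_\varepsilon\in\mathcal H$, for $\varepsilon\in\{-1,1\}^m$, such that the average of $\ell_{h_\varepsilon}(\mathbf x_i,\varepsilon_i)$ over $i$ and $\varepsilon$ is at most $1/4$. Then $\Delta_n(\mathcal H)\ge\frac1{40}\min(1,\sqrt{m/n})$.*

**Proof.** Put $\beta=\frac15\min(1,\sqrt{m/n})$. Let $P_\varepsilon$ choose a point $\mathbf x_i$ uniformly and give it label $\varepsilon_i$ with probability $(1+\beta)/2$. With $\bar g(\mathbf x)=\mathbb E_{\boldsymbol\xi}\,g(\mathbf x+\sigma\boldsymbol\xi)$,
$$\mathit{error}_\sigma(g:P_\varepsilon)=\frac12-\frac\beta{2m}\sum_i\varepsilon_i\bar g(\mathbf x_i).$$
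Take $\varepsilon$ uniformly at random. For $g=h_\varepsilon$, this expression has mean at most $1/2-\beta/4$.

Flipping one $\varepsilon_i$ changes the law of $\mathcal D$ by Kullback–Leibler divergence $(n/m)\beta\ln\frac{1+\beta}{1-\beta}\le3/25$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence every learner has $\mathbb E[\varepsilon_i\bar g(\mathbf x_i)]\le1/4$, and its mean error is at least $1/2-\beta/8$. ∎

**Proof of Theorem 7.** Rescale so that $\sigma=1$.

*Upper bound.* The signs of a linear space of functions have VC dimension at most the dimension of that space. So $V(k)\le\binom{\min(k,d)+p}{p}$. Let $Y=K+p$ and $\mu=\mathbb EY=r^2+p+1$, so that $V(K)\le Y^p/p!$. We use $Y^p\le\mu^pe^{p(Y-\mu)/\mu}$ and the Poisson moment generating function at $t=2p/\mu\le1$:
$$\mathbb EY^p\le\mu^p\exp\Big(\frac{r^2}2(e^t-1-t)\Big)\le\mu^pe^{2p^2/r^2}\le r^{2p}e^{4p^2/r^2}\le2r^{2p}.$$
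Thus $\bar V\le\min\big(2r^{2p}/p!,\binom{d+p}p\big)$, and Theorem 5 applies.

*Lower bound.* We adapt the interpolation by sums of powers of Bubeck, Li, and Nagaraj (2021), replacing powers by the monic Hermite polynomial $H_p$. For a standard normal $\zeta$, the variables $H_i(\zeta)$ are orthogonal with second moments $i!$, and $H_p(a+\zeta)=\sum_i\binom pi a^{p-i}H_i(\zeta)$. Therefore $\mathbb EH_p(a+\zeta)=a^p$ and
$$\mathbb EH_p(a+\zeta)^2=\sum_i\binom pi^2i!\,a^{2(p-i)}=p!\sum_i\binom pi\frac{a^{2i}}{i!}.\tag{4}$$

Put $\kappa=r^2/(1+2r^2/d)$ and $m=\lceil\kappa^p/(8\,p!)\rceil$. Choose independent uniform unit vectors $\mathbf u_1,\dots,\mathbf u_m$, and let $\mathbf x_l=r\mathbf u_l$. These points are almost surely distinct; if $d=1$, then $m=1$. Let $h_\varepsilon$ be the sign of
$$f_\varepsilon(\mathbf z)=\sum_l\varepsilon_lH_p(\mathbf u_l\cdot\mathbf z).$$

Consider $\varepsilon_lf_\varepsilon(\mathbf x_l+\boldsymbol\xi)$. Its $l$th term has mean $r^p$. By the first sum in (4), the variance of that term is at most $r^{2p}(e^{p^2/r^2}-1)\le r^{2p}/8$.

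For $l'\ne l$ we have $\mathbb E(\mathbf u_l\cdot\mathbf u_{l'})^{2i}\le(2i-1)!!/d^i\le2^ii!/d^i$. By the second sum in (4), each other term has second moment at most $p!(1+2r^2/d)^p$. The random signs make the terms orthogonal, so
$$\mathbb E\big(\varepsilon_lf_\varepsilon(\mathbf x_l+\boldsymbol\xi)-r^p\big)^2\le\frac{r^{2p}}8+(m-1)\,p!\Big(1+\frac{2r^2}d\Big)^p\le\frac{r^{2p}}4.$$
By Chebyshev's inequality, the probability of an error is at most $1/4$. Some choice of the $\mathbf u_l$ therefore satisfies Lemma 9. Finally, $\kappa\ge\min(d,r^2)/3$ always, and $\kappa^p\ge e^{-2}r^{2p}$ when $d\ge pr^2$. ∎

**Proof of Theorem 8.** The bound of Baum and Haussler gives $V(k)\le Cw(k+1)\ln(2w)$, and Theorem 5 gives the upper bound.

For the lower bound, take $\sigma=1$ and $q=\lfloor r^2/4\rfloor\ge4$. Choose orthonormal vectors $\mathbf e_1,\dots,\mathbf e_w,\mathbf e'_1,\dots,\mathbf e'_q$, and use the $wq$ points $\mathbf x_{ab}=(r/\sqrt2)(\mathbf e_a+\mathbf e'_b)$. Given signs $\varepsilon_{ab}$, let unit $a$ fire when
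$$\mathbf e_a\cdot\mathbf z-\frac r{\sqrt2}+\frac1{\sqrt q}\sum_b\varepsilon_{ab}\,\mathbf e'_b\cdot\mathbf z\ge0.$$
The network outputs $+1$ if any unit fires.

Each weight vector has norm $\sqrt2$. At $\mathbf x_{ab}+\boldsymbol\xi$, unit $a$ disagrees with $\varepsilon_{ab}$ with probability $\Phi(-r/(2\sqrt q))\le\Phi(-1)<1/6$. Each other unit fires with probability at most $\Phi(-r/4)\le\frac12e^{-r^2/32}\le1/(12w)$. The total error is at most $1/4$, so Lemma 9 applies. ∎

These theorems have two further consequences.

First, the coefficient of $r^2$ in $\mathbb EK$ cannot be reduced in Theorem 5. Fix $\eta<1$ and take polynomials of degree $p=\lfloor r/3\rfloor$. Then $V(\lfloor\eta r^2\rfloor)\le e^{1/(9\eta)}\eta^pr^{2p}/p!$, so using this value in place of $\bar V$ would contradict Theorem 7 for large $r$.

Second, the restriction on the boundary is necessary. Take $w=\lfloor e^{r^2/32}/6\rfloor$ in Theorem 8, with $r$ and $d$ large. Then any learner needs $e^{cr^2}$ examples to come within a small constant of the best unrestricted classifier. For polynomials of fixed degree, of order $r^{2p}$ examples suffice.

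### The effect of the kernel

Tong and Koller asked whether the success of their method depends on its use of Gaussian kernels. Theorem 5 does depend on the kernel. It fails for all products of compactly supported kernels, such as the box and Epanechnikov kernels.

**Proposition 10** *Replace $\boldsymbol\xi$ by any random vector supported in $[-1,1]^d$, and let $R=3\sigma$. For every $d$ there is a class with $V(k)\le11^k$ for all $k$ and $\Delta_n(\mathcal H)\ge\frac1{40}\min(1,\sqrt{d/n})$.*

With Gaussian windows, the same class has $\bar V\le\mathbb E\,11^K$, a finite constant independent of $d$.

**Proof.** Take $\sigma=1$. Let $\mathcal H$ consist of the classifiers whose positive region is a union of the disjoint cubes $3\mathbf e_i+[-1,1]^d$, where the $\mathbf e_i$ are the coordinate vectors. Every labeling of the $d$ centers is realized with zero smoothed loss. The proof of Lemma 9 works for any window, which gives the lower bound.

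A shattered set has at most one point in each cube and none elsewhere. In the maximum norm, its pairwise distances lie between 1 and 5. Inside a $k$-dimensional flat, the open balls of radius $1/2$ about these points are disjoint and lie in one ball of radius $11/2$. Comparing volumes gives $V(k)\le11^k$. ∎

## Networks with Noise in Every Layer

Because Theorem 3 is exact and does not depend on the data, it can be applied repeatedly. Consider a network with layer widths $m_1,\dots,m_L$, where $m_L=1$, and $M=\sum_lm_l$ units in all. Starting from $\mathbf z_0=\mathbf x$, it computes
$$\mathbf a_l=W_l(\mathbf z_{l-1}+\sigma\boldsymbol\xi_l)+\mathbf b_l,\qquad\mathbf z_l=\operatorname{clip}(\max(\mathbf a_l,0)).$$
The noise vectors are independent, the maximum is taken coordinatewise, and $\operatorname{clip}(\mathbf v)=\mathbf v/\max(1,\|\mathbf v\|/R)$. The output is the sign of $\mathbf a_L$. The weights are arbitrary real numbers, and errors are averaged over the noise in all layers.

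**Theorem 11** *Suppose that $\|\mathbf x\|\le R$ under $P$. Then conclusions (a) and (b) of Theorem 5 hold for these networks with*
$$\bar V=C\,L\,S\,(L+\ln S),\qquad S=M(2+r^2).$$

Fathollah Pour and Ashtiani (2022) used noise between layers to obtain bounds that are free of weight norms and scale with the number of weights. In Theorem 11, each unit is charged for about $r^2$ inputs, however many it has. The counting in the proof follows Bartlett, Maiorov, and Meir (1998).

**Proof.** Replace $\mathbf z_{l-1}+\sigma\boldsymbol\xi_l$ by $Z_l(\mathbf z_{l-1})=B_l\theta_l(\mathbf z_{l-1})$, using an independent copy of the construction of Theorem 3 at each layer. Since $\mathbf z_{l-1}$ is independent of the $l$th copy, the law of the output is unchanged. Thus (2) holds, with $\omega$ comprising all the copies.

Fix $\omega$. The network now depends on its weights only through
$$\alpha=(W_lB_l,\mathbf b_l)_{l\le L}\in\mathbb R^N,\qquad N=\sum_lm_l(K_l+1).$$
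We show below that its VC dimension is at most $CLN(L+\ln N)$. This suffices. Indeed, $\mathbb EN=S$, and $\operatorname{Var}K_l=2r^2$ gives $\mathbb EN^2\le2S^2$. By Jensen's inequality, $\mathbb E[N\ln N]\le S\ln(\mathbb EN^2/S)\le S\ln(2S)$.

*Evaluating one layer.* Fix an input and the outcomes of all comparisons in earlier layers. Inductively, $\mathbf z_{l-1}=\mathbf f/g$ with $g>0$, where $\mathbf f$ and $g$ are polynomials in $\alpha$ and the square roots extracted so far. We begin with $\mathbf f=\mathbf x$ and $g=1$. Following (1), put
$$t_1=\sqrt{R^2g^2-\|\mathbf f\|^2},\qquad\tilde{\mathbf v}=G_l^T(\mathbf f,t_1),\qquad t_2=\|\tilde{\mathbf v}\|.$$
The layer needs at most four rounds of comparisons.

1. Test whether $t_2=0$. If so, $\mathbf a_l=\mathbf b_l$, and we go to round 3 with denominator 1 in place of $t_2$.
2. Find $s$ by comparing $t_2$ with a fixed multiple of $g$. Then $\mathbf a_l=(sW_lB_l\tilde{\mathbf v}+t_2\mathbf b_l)/t_2$.
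3. Test the signs of the $m_l$ numerators. Let $\mathbf f'$ be their positive part, and put $t_3=\|\mathbf f'\|$.
4. Compare $t_3$ with $Rt_2$. Accordingly, $\mathbf z_l$ is $\mathbf f'/t_2$ or $R\mathbf f'/t_3$.

Assign degree 1 to each coordinate of $\alpha$, degree $l-1$ to $t_1$ and $t_2$, and degree $l$ to $t_3$. By induction, the numerator and denominator of $\mathbf z_l$ have degree at most $l$, and each radicand has at most twice the degree of its root. So every comparison tests the sign of a polynomial of degree at most $L$ in $\alpha$ and at most $3L$ roots.

*Eliminating the roots.* If $t=\sqrt\Gamma$ is the last root in such a polynomial, substitute $t^2=\Gamma$ to write it as $Q_0+Q_1t$. Its sign is determined by the signs of $Q_0$, $Q_1$, $\Gamma$ and $Q_0^2-Q_1^2\Gamma$. This step removes one root and at most doubles the bound on the degree. Hence each comparison is determined by the signs of at most $64^L$ polynomials in $\alpha$ alone, each of degree at most $8^LL$.

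*Counting labelings.* Any $T$ polynomials of degree at most $D$ in $N$ variables have at most $(8eDT)^N$ sign patterns, counting zero as a sign (Warren 1968; Goldberg & Jerrum 1995). Fix $q$ inputs, and partition $\mathbb R^N$ by the outcomes of the comparisons made so far on all of them. Each round splits each cell into at most $(8eLqM\,512^L)^N$ cells. There are at most $4L$ rounds, and all outputs are constant on each final cell. If the inputs are shattered, then
$$2^q\le(8eLqM\,512^L)^{4LN}.$$
Since $M\le N$, this gives $q\le CLN(L+\ln N)$. ∎

## Conclusions and future work

For data of radius $R$, the estimation error of a restricted Bayes optimal classifier with Gaussian windows is bounded by the capacity of its class in about $R^2/\sigma^2$ dimensions. This supports the thesis of Tong and Koller and separates the roles of its two ingredients. The window removes the dependence on the number of features. Restricting to hyperplanes, polynomials of fixed degree or networks of fixed size then reduces the dependence on $R/\sigma$ from exponential to polynomial.

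Our guarantees concern the smoothed error, and through it the ordinary and adversarial errors of the majority vote $h^\sigma$. They improve on the usual VC bounds only when $R^2/\sigma^2$, or $d_\sigma$, is smaller than $d$. In particular, they give nothing new as $\sigma\to0$ in fixed dimension.

We have not given an efficient method for minimizing the estimated Bayes error, but the construction does provide a reduction. One can draw $\omega$ once and train on the $K$-dimensional vectors $\theta(\mathbf x_i)$. By (2), the best error in that problem is on average at most the best smoothed error in the original one. It remains open for which classes this leads to faster algorithms. It also remains open which kernels besides the Gaussian admit a coupling of small dimension.
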